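# The complexity of preemptive tardiness problems with equal processing times on parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preemptive scheduling of $n$ jobs with a common processing time $p$ on $m$ parallel machines under tardiness criteria. Without release dates, we show that total weighted tardiness can be minimized in polynomial time on two machines, even of different speeds, and that the problem is NP-hard for every fixed number $m\ge 3$ of identical machines. This answers an open question and proves a conjecture of Prot, Bellenguez-Morineau and Lahlou. On identical machines, the problem is strongly NP-hard when $m$ is part of the input. It can be solved with $(np)^{O(m)}$ operations, and this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. With release dates, we prove that even unweighted total tardiness is NP-hard for every fixed $m\ge 2$. With known results, this places the boundary between polynomial and NP-hard cases for every number $m\ge2$ of identical machines, with or without weights and release dates.

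## 1. Introduction

### 1.1 Definition of the problem

We are given $n$ jobs, all with processing time $p$, and $m$ parallel machines $M_1,\dots,M_m$. Job $j$ has a due date $d_j$, a weight $w_j$, and possibly a release date $r_j$. A job may be interrupted at any time and continued on any machine, but it never occupies two machines at once. If it completes at time $C_j$, its tardiness is $T_j=(C_j-d_j)^+$, where $x^+=\max(x,0)$. The objective is $\sum w_jT_j$ or $\sum T_j$.

Uniform machines have speeds $s_1\ge\dots\ge s_m$, and identical machines have speed 1. All data are non-negative integers, with $p$, $w_j$ and $s_i$ positive. We use the notation of Graham et al. (1979): $Pm$ and $Qm$ denote a fixed number of identical and of uniform machines, and $P$ means that $m$ is part of the input.

### 1.2 Related works

Problems with equal processing times are surveyed by Kravchenko and Werner (2011). Baptiste et al. (2004) solve $P|pmtn,p_j=p|\sum T_j$ in polynomial time, and Baptiste et al. (2007) do the same for $P|pmtn,r_j,p_j=p|\sum C_j$. Prot et al. (2013) extend both results. Using schedules with a permutation flow shop structure, they solve the problem by linear programming when release dates, due dates and weights are agreeable, so that an optimal order of completion is known in advance.

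Their classification leaves one tardiness problem unresolved, $P|pmtn,p_j=p|\sum w_jT_j$, which they conjecture to be NP-hard. They also note that the two-machine case is open. A constant-factor approximation follows from the general result of Bansal and Batra (2021).

With release dates, Tian et al. (2006) give a polynomial algorithm for $1|pmtn,r_j,p_j=p|\sum T_j$. Kravchenko and Werner (2012, 2013) show NP-hardness when $m$ is part of the input, after Prot et al. (2011) found an error in the first proof. To our knowledge, the status of this problem was not known for any fixed $m\ge2$.

### 1.3 Contribution of the paper

We settle these questions as follows.

- $Q2|pmtn,p_j=p|\sum w_jT_j$ is solvable in polynomial time (Theorem 2).
- $Pm|pmtn,p_j=p|\sum w_jT_j$ is NP-hard for every fixed $m\ge3$, and the problem is strongly NP-hard when $m$ is part of the input. Under the Exponential Time Hypothesis (ETH), the exponent of our $(np)^{O(m)}$ algorithm cannot be lowered to $o(m)$ (Corollary 1 and Theorem 3).
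- $Pm|pmtn,r_j,p_j=p|\sum T_j$ is NP-hard for every fixed $m\ge2$ (Theorem 4).

Section 2 adapts the single-machine decomposition of Lawler (1977) and obtains a dynamic program over any set of candidate completion times. Section 3 shows that polynomially many candidates suffice on two machines. Section 4 shows that $2g+1$ machines can simulate $g$ integer counters, which explains why the problem changes at three machines. Release dates are treated in Section 5. We give the resulting classification in Section 6 and conclude in Section 7.

## 2. A dominant structure

There are no release dates in Sections 2–4.

A vector of deadlines $D=(D_1,\dots,D_n)\ge0$ is *feasible* if some schedule completes every job $j$ by time $D_j$. Such a schedule can then be built in polynomial time (Sahni and Cho, 1980). A *solution* is a feasible vector with $D_j\ge d_j$ for all $j$, and its *cost* is $\sum w_j(D_j-d_j)$. Taking $D_j=\max(C_j,d_j)$ shows that the minimum cost equals the minimum total weighted tardiness.

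We write $E_1\le\dots\le E_n$ for the sorted entries of $D$, and put $E_k=0$ for $k\le0$. The following criterion is standard (see Federgruen and Groenevelt, 1986).

**Lemma 1.** *A vector $D$ is feasible if and only if*
$$s_1E_k+s_2E_{k-1}+\dots+s_mE_{k-m+1}\ \ge\ kp\qquad(k=1,\dots,n).\tag{1}$$

**Proof.** Cut the time axis at the deadlines. In a slice of length $\Delta$, the available jobs can receive given amounts of processing if and only if every set $S$ of them receives at most $\Delta(s_1+\dots+s_{\min(|S|,m)})$ (Gonzalez and Sahni, 1978). These amounts form a polymatroid. A sum of polymatroids is the polymatroid of the sum of their rank functions (Edmonds, 1970).

Hence $D$ is feasible if and only if $|S|p\le\sum_{i=1}^m s_iD_{[i]}(S)$ for every set $S$, where $D_{[i]}(S)$ is the $i$-th largest deadline in $S$, or zero if $i>|S|$. Among the sets of size $k$, the right-hand side is smallest for the $k$ earliest deadlines. ∎

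For the rest of this section, number the jobs so that $w_1\ge\dots\ge w_n$. The next lemma is an exchange argument of the kind used by Lawler (1977) and Prot et al. (2013).

**Lemma 2.** *The entries of any solution can be permuted, without increasing the cost, to give a solution $D$ such that*
$$j<k\ \text{ and }\ d_j\le D_k\quad\Longrightarrow\quad D_j\le D_k.\tag{2}$$

**Proof.** Among the permutations that are solutions of least cost, let $D$ be the lexicographically smallest. Suppose that $j<k$ and $d_j\le D_k<D_j$. Exchanging $D_j$ and $D_k$ gives another solution. It is lexicographically smaller, and the cost changes by $(w_k-w_j)(D_j-D_k)\le0$. This is a contradiction. ∎

**Theorem 1.** *Let $m\ge2$ be fixed. Suppose we are given a finite set $\mathcal T\ni0$ of non-negative numbers that contains all the deadlines of some optimal solution. Then $Qm|pmtn,p_j=p|\sum w_jT_j$ can be solved with $O(n^4|\mathcal T|^{3m-2})$ arithmetic operations.*

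**Proof.** A *state* $u=(i;e_1,\dots,e_{m-1})$ records that $i$ deadlines have been listed and that the last ones, starting with the most recent, are $e_1,\dots,e_{m-1}\in\mathcal T$. A deadline $t\in\mathcal T$ is *allowed* in state $u$ if
$$t\ge e_1\qquad\text{and}\qquad s_1t+s_2e_1+\dots+s_me_{m-1}\ge(i+1)p.$$
It leads to the state $u\oplus t=(i+1;t,e_1,\dots,e_{m-2})$. By Lemma 1, the sequences of $n$ allowed steps from $u_0=(0;0,\dots,0)$ are exactly the sorted feasible vectors with entries in $\mathcal T$.

For a set $J$ of jobs and states $u,v$, we define a value $F(J,u,v)$. Let $F(\emptyset,u,v)$ be $0$ if $u=v$ and $+\infty$ otherwise. If $J\neq\emptyset$, let $k=\max J$ and put
$$J_t^-=\{j\in J\setminus\{k\}:d_j\le t\},\qquad J_t^+=\{j\in J\setminus\{k\}:d_j>t\},$$
$$F(J,u,v)=\min_{t,\,u'}\Big\{F(J_t^-,u,u')+w_k(t-d_k)+F(J_t^+,u'\oplus t,v)\Big\}.$$
The minimum ranges over $t\in\mathcal T$ with $t\ge d_k$, and over the states $u'$ in which $t$ is allowed.

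By induction, a finite value $F(J,u,v)$ is the cost of deadlines $D_j\ge d_j$ for $j\in J$ which, in some order, form allowed steps from $u$ to $v$. So $\min_vF(\{1,\dots,n\},u_0,v)$, if finite, is the cost of a solution.

Conversely, by Lemma 2 some optimal solution $D$ has its entries in $\mathcal T$ and satisfies (2). Choose $t=D_k$ at every step of the recursion. Jobs of $J_t^-$ have $D_j\le t$ by (2), and jobs of $J_t^+$ have $D_j\ge d_j>t$. The recursion therefore lists the deadlines in non-decreasing order, and all its steps are allowed. Hence the minimum equals the optimal cost.

Every set met in the recursion has the form $\{j\le k: a<d_j\le b\}$, so there are $O(n^3)$ of them. The first coordinates of $u'$ and $v$ are determined by $u$, $J$ and $t$. This leaves $O(n|\mathcal T|^{3m-2})$ choices of $(u,u',v,t)$ for each set. ∎

## 3. Finding the candidate completion times

On two machines, a tight constraint (1) determines a completion time from a single neighbouring one. This keeps the number of candidates small.

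**Theorem 2.** *Problem $Q2|pmtn,p_j=p|\sum w_jT_j$, and hence $P2|pmtn,p_j=p|\sum w_jT_j$, is solvable in polynomial time.*

**Proof.** Let $\lambda=p/(s_1+s_2)$. Take an optimal schedule, and renumber the jobs so that $C_1\le\dots\le C_n$. Put $C_0=0$. By Lemma 1,
$$s_1C_k+s_2C_{k-1}\ge kp\qquad(k=1,\dots,n),\tag{3}$$
and therefore $C_k\ge k\lambda$.

Replace every $C_k$ by $\min(C_k,(k+1)\lambda)$. This does not increase the objective, and it preserves (3):

- If $C_k$ is lowered, the left-hand side is at least $s_1(k+1)\lambda+s_2(k-1)\lambda$, which is at least $kp$ because $s_1\ge s_2$.
- If only $C_{k-1}$ is lowered, the left-hand side is at least $(s_1+s_2)k\lambda=kp$.

We obtain an optimal point of the polytope defined by (3), $C_0=0$, and
$$k\lambda\le C_k\le(k+1)\lambda\qquad(k=1,\dots,n).$$
Every point of this polytope is non-decreasing, and so is feasible by Lemma 1. For each $k$, add one of the inequalities $C_k\le d_k$ or $C_k\ge d_k$ that our optimal point satisfies. The objective is linear on the resulting polytope, so one of its vertices $C$ is optimal.

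Divide the indices $0,\dots,n$ into maximal intervals in which consecutive indices are linked by a tight constraint (3). Each interval contains an index $i$ for which $C_i$ is $i\lambda$, $(i+1)\lambda$ or $d_i$. For the interval containing $0$, take $i=0$. If another interval had no such index, we could add $\pm\eta(-s_2/s_1)^k$ to each of its entries $C_k$, for small $\eta>0$, and stay in the polytope. Then $C$ would not be a vertex.

The numbers $t_k=k\lambda+s_2\lambda/(s_1+s_2)$ satisfy (3) with equality. So, for every $k$ in the interval of $i$,
$$C_k=t_k+(-s_2/s_1)^{k-i}(C_i-t_i).$$
Let $\mathcal T$ be the set of non-negative numbers of the form
$$t_k+(-s_2/s_1)^{k-i}(c-t_i),\qquad 0\le i,k\le n,\quad c\in\{i\lambda,(i+1)\lambda,d_1,\dots,d_n\}.$$
This set does not depend on the numbering of the jobs, and it has $O(n^3)$ elements of polynomial bit length. It contains $0$, all due dates and all $C_k$. It therefore contains the deadlines $\max(C_k,d_k)$ of an optimal solution, and Theorem 1 applies. ∎

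For any number of identical machines, integer deadlines suffice. This is a special case of the integrality theorem of Baptiste et al. (2012). We include a short proof.

**Lemma 3.** *On identical machines, some optimal solution is integral.*

**Proof.** Job $j$ needs at least $(p-(D_j-t)^+)^+$ units of processing before time $t\ge0$. So a feasible vector satisfies
$$\sum_j\big(p-(D_j-t)^+\big)^+\le mt.\tag{4}$$
Conversely, (4) at $t=E_{k-m+1}$, restricted to the $k$ earliest deadlines, implies the $k$-th inequality of (1). Thus an integral vector is feasible as soon as (4) holds for all integers $t\ge0$.

Let $D^*$ be optimal and let $f_j=\lfloor D_j^*\rfloor\ge d_j$. Minimize the cost over the cube $f_j\le D_j\le f_j+1$, subject to (4) for integer $t$. On this cube the $j$-th term of (4) is affine. Its coefficient is $-1$ for $f_j-p<t\le f_j$ and $0$ otherwise. The constraint matrix is an interval matrix, hence totally unimodular, and the right-hand sides are integers. So this linear program has an integral optimum, which costs no more than $D^*$. ∎

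**Corollary 1.** *For fixed $m\ge2$, problem $Pm|pmtn,p_j=p|\sum w_jT_j$ can be solved with $O(n^4(np)^{3m-2})$ arithmetic operations.*

**Proof.** Lowering to $np$ all deadlines that exceed $np$ preserves (1). We may therefore assume that all due dates and deadlines are at most $np$. By Lemma 3, Theorem 1 applies with $\mathcal T=\{0,1,\dots,np\}$. ∎

## 4. Three or more machines

We first define the problem that our schedules will simulate.

**Definition 1.** A *counter program* acts on counters $Z_1,\dots,Z_g$, initially zero, and on a constant $Z_0=0$. It is a list of instructions of two kinds, with $1\le i\le g$:

- $\mathrm{add}(i,a)$, for an integer $a\ge1$, either adds $a$ to $Z_i$ or is skipped;
- $\mathrm{test}(i,b)$, for an integer $b$, requires that $Z_i-Z_{i-1}=b$ at that moment.

A *run* is a choice of the additions to execute. It is *accepting* if it passes all tests.

Let $Q$ be the number of instructions and let $A\ge1$ be the sum of all the amounts $a$. We may assume that $|b|\le A$ in every test, since otherwise no run is accepting.

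**Lemma 4.** *Given a counter program and an integer $m\ge2g+1$, we can construct an instance of $P|pmtn,p_j=p|\sum w_jT_j$ with $m$ machines, and an integer $\Theta$, such that the optimum is at most $\Theta$ if and only if the program has an accepting run. The instance has $O(mQ)$ jobs. Its numbers are bounded by a fixed polynomial in $m$, $Q$ and $A$, and the construction takes time polynomial in $m$, $Q$ and $\log A$.*

**Proof.**

**Construction.** Let $K=16A^2$, $p=mK$ and $n=3m(Q+2)$. For $1\le k\le n$, put
$$t_k=K\Big(k+\frac{m-1}{2}\Big),\qquad \bar t_k=\max(p,t_k),\qquad \mu_k=\min(m,\,n-k+1).$$
For $k\ge m$ we have $\bar t_k=t_k$ and
$$t_{k-m+1}+\dots+t_k=kp.\tag{5}$$

The $q$-th instruction owns the *block* of indices $3mq,\dots,3mq+3m-1$. All these indices have $\mu_k=m$. The jobs are defined as follows.

- Jobs $k=1,\dots,2m$ are *rigid*, with $d_k=\bar t_k$.
- If instruction $q$ is $\mathrm{test}(i,b)$, job $k=3mq+m+2i-1$ is rigid, with $d_k=t_k+b$.
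- If instruction $q$ is $\mathrm{add}(i,a)$, job $k=3mq+m+2i$ is a *switch* of amount $a_k=a$, with $d_k=t_k+a$ and $w_k=mK+2a$. Jobs $k-m$ and $k+m$ are rigid, with due dates $t_{k-m}$ and $t_{k+m}$.
- Every other job $k$ is *ordinary*, with $d_k=0$ and $w_k=K\mu_k$.

Put
$$\Gamma=K\sum_k\mu_k(\bar t_k-d_k),\qquad \Theta=\Gamma+2AK+K/2,$$
and give each rigid job the weight $|\Theta|+1$. The size bounds are immediate. If a solution has $D_j=d_j$ for all rigid jobs, its cost is
$$\Gamma+K\sum_j\mu_j(D_j-\bar t_j)+\sum_{k\text{ switch}}2a_k(D_k-d_k).\tag{6}$$

**How counters are stored.** For sorted deadlines $E$, define
$$x_k=E_k-\bar t_k,\qquad X_k=x_1+\dots+x_k,\qquad \rho_k=X_k-X_{k-m},$$
with all three equal to zero for $k\le0$. Each of the vectors $x,X,\rho$ determines the others, and
$$X_k=\rho_k+\rho_{k-m}+\rho_{k-2m}+\cdots,\qquad \sum_k\mu_kx_k=\sum_k\rho_k.\tag{7}$$
By (5), for $k\ge2m$ inequality (1) says exactly that $\rho_k\ge0$. So the values of $X$ along a residue class modulo $m$ behave as a register that can only increase. Classes $2i-1$ and $2i$ will both hold counter $Z_i$.

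The *trace* of a run is the vector $\rho$ with $\rho_k=\rho_{k+m-1}=a_k$ for the switch $k$ of each executed addition, and with all other entries zero. In a trace, an executed $\mathrm{add}(i,a)$ raises class $2i$ by $a$ at index $k$. It then raises class $2i-1$ by $a$ at index $k+m-1$. Both indices lie in its own block. Class $0$ is never raised, because $2g<m$.

Hence, when $\rho$ is a trace, $0\le X_k\le A$ for all $k$, and the following hold.

(a) For every switch $k$ we have $x_{k-m}=x_{k+m}=0$. If its addition is executed, then $x_k=a_k$.

(b) At the index $k$ of an instruction $\mathrm{test}(i,b)$, $x_k$ is the current value of $Z_i-Z_{i-1}$.

**From a run to a schedule.** Let $\rho$ be the trace of an accepting run, and let $E_k=\bar t_k+x_k$. We have $x_k=0$ for $k<3m$, and $|x_k|\le A<K/2$ for all $k$. So $E$ is non-decreasing. Inequality (1) holds for $k\le m$ because $\bar t_i\ge p$ for all $i$. It holds for $m<k<2m$ by (5), and for $k\ge2m$ because $\rho_k\ge0$.

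Set $D_k=E_k$, except that for each skipped addition we exchange the deadlines of its switch $k$ and of the ordinary job $k+1$. By (a) and (b), rigid jobs and executed switches have $D_k=d_k$. A skipped switch has
$$0\le D_k-d_k=K+x_{k+1}-a_k\le K+A.$$
Thus $D$ is a solution. Since $\mu_k=\mu_{k+1}$, the exchanges do not alter $\sum\mu_jD_j$. By (6) and (7), the cost is at most
$$\Gamma+2K\sum_{\text{executed}}a_k+2(K+A)\sum_{\text{skipped}}a_k\ \le\ \Gamma+2AK+2A^2\ \le\ \Theta.$$

**From a schedule to a run.** Suppose that the optimum is at most $\Theta$. By Lemma 3, take an integral optimal solution $D$. Every rigid job has $D_j=d_j$, because its weight exceeds $\Theta$.

Apply Lemma 1 to jobs $1,\dots,2m$ together with one further job $j$. The $m$ largest of their deadlines must sum to at least $(2m+1)p$, whereas $t_{m+1}+\dots+t_{2m}=2mp$. So $D_j\ge t_{m+1}+p=t_{2m+1}$. Jobs $1,\dots,2m$ therefore have the $2m$ earliest deadlines. It follows that $x_k=0$ for $k\le2m$, and that $\rho_k\ge0$ for all $k$.

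Since $\mu$ is non-increasing, the rearrangement inequality gives $\sum\mu_jD_j\ge\sum\mu_kE_k$. From (6) and (7),
$$K\sum_k\rho_k+\sum_{k\text{ switch}}2a_k(D_k-d_k)\le2AK+K/2.\tag{8}$$
The $\rho_k$ are integers, so $\sum\rho_k\le2A$. By (7), $0\le X_k\le2A$, and hence $|x_k|\le2A$.

The deadline of a job $k>2m$ equals $t_r+x_r$ for some $r>2m$. Since $K>3A$, a rigid job has $r=k$, and so
$$x_k=d_k-t_k\qquad\text{for every rigid job }k>2m.\tag{9}$$
For the same reason, a switch has $r\ge k$. Call switch $k$ *on* if $x_k\ge a_k$, and *off* otherwise. An off switch must have $r>k$, so $D_k-d_k\ge K-3A$. Dividing (8) by $K$ gives
$$\sum_k\rho_k+2\sum_{\text{off}}a_k\le2A+\frac12+\frac{6A^2}{K}<2A+1.$$
By integrality,
$$\sum_k\rho_k\le2\sum_{\text{on}}a_k.\tag{10}$$

Let switch $k$ be on. By (9), $x_{k-m}=x_{k+m}=0$. The identity $x_l-x_{l-m}=\rho_l-\rho_{l-1}$, applied at $l=k$ and at $l=k+m$, gives
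$$\rho_k\ge x_k\ge a_k,\qquad \rho_{k+m-1}\ge x_k\ge a_k.$$
These indices are distinct for distinct switches. So (10) forces equality in all these bounds, and forces every other $\rho_l$ to be zero. Thus $\rho$ is the trace of the run that executes the additions whose switches are on. By (b) and (9), this run is accepting. ∎

One counter is enough to express Subset Sum. With more counters we can express its vector version.

**Lemma 5.** *Let $U\ge1$, and let $v^1,\dots,v^N$ and $c$ be vectors in $\{0,\dots,U\}^h$. There is a counter program with $g=2h+1$, $Q=O(NhU)$ and $A=O(Nh^2U)$ that has an accepting run if and only if some subset of the vectors $v^r$ sums to $c$.*

**Proof.** Write $B_i=Z_i-Z_{i-1}$. Executing $\mathrm{add}(2e,1)$ raises $B_{2e}$ by one, lowers $B_{2e+1}$ by one, and changes no other difference.

The program has rounds $r=1,\dots,N$. Round $r$ opens with $\mathrm{add}(i,a_i)$ for $i=1,\dots,g$, where
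$$a_1=U+1,\qquad a_{2e}=a_{2e+1}=a_{2e-1}+v^r_e\quad(e=1,\dots,h).$$
For each $e=1,\dots,h$, it continues with:

1. $\mathrm{test}(2e+1,-(r-1)U)$;
2. $U$ copies of $\mathrm{add}(2e,1)$, followed by $\mathrm{test}(2e,rU)$;
3. $U$ copies of $\mathrm{add}(2e,1)$, followed by $\mathrm{test}(2e+1,-rU)$.

After the last round, the program performs $\mathrm{test}(2e,NU+c_e)$ for every $e$.

Suppose that, before round $r$, we have $B_{2e+1}=-(r-1)U$ and $B_{2e}=(r-1)U+\sigma_e$ with $0\le\sigma_e\le U$. This holds initially with $\sigma=0$. Let $\varepsilon_i\in\{0,1\}$ indicate whether the $i$-th opening addition is executed, and put
$$\sigma'_e=\sigma_e+\varepsilon_{2e}a_{2e}-\varepsilon_{2e-1}a_{2e-1}.$$

Step 1 is passed if and only if $\varepsilon_{2e+1}=\varepsilon_{2e}$. Steps 2 and 3 are then passed if and only if they execute exactly $U-\sigma'_e$ and $\sigma'_e$ additions, respectively. This is possible exactly when $0\le\sigma'_e\le U$. As every $a_i$ exceeds $U$, that condition forces $\varepsilon_{2e}=\varepsilon_{2e-1}$.

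So all the $\varepsilon_i$ are equal. The round can be passed with $\sigma'=\sigma$, or with $\sigma'=\sigma+v^r$ if no entry of this vector exceeds $U$, and in no other way. Afterwards $B_{2e+1}=-rU$ and $B_{2e}=rU+\sigma'_e$. The final tests require $\sigma=c$. The partial sums of a subset with total $c$ never exceed $U$, so the lemma follows. ∎

**Theorem 3.**

1. *For every fixed $m\ge3$, problem $Pm|pmtn,p_j=p|\sum w_jT_j$ is NP-hard.*
2. *Problem $P|pmtn,p_j=p|\sum w_jT_j$ is strongly NP-hard.*
3. *Unless ETH fails, the latter problem cannot be solved in time $f(m)(np)^{o(m)}$ for any function $f$, even when all numbers are polynomially bounded in $np$.*

**Proof.** For part 1, take an instance $a_1,\dots,a_N,b$ of Subset Sum. It is solvable if and only if the program
$$\mathrm{add}(1,a_1),\ \dots,\ \mathrm{add}(1,a_N),\ \mathrm{test}(1,b)$$
has an accepting run. Apply Lemma 4 with $g=1$.

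For the other parts, take a 3-SAT formula with $M$ variables and clauses in total. The textbook reduction to Subset Sum (Cormen et al., 2009, Section 34.5.5) produces $2M$ numbers and a target, each with $M$ decimal digits, such that no sum of the numbers causes a carry. Cutting the digits into $h$ groups gives an equivalent vector instance with $N=2M$ and $U=10^{\lceil M/h\rceil}$. Lemmas 5 and 4 turn it into a scheduling instance with $m=4h+3$. Its size and all its numbers are bounded by a fixed polynomial in $M$, $h$ and $U$.

Taking $h=M$ proves part 2.

For part 3, suppose that an algorithm runs in time $f(m)(np)^{\epsilon(m)m}$ with $\epsilon(m)\to0$. Fix $h$. Since $m\le7h$, the formula is decided in time $2^{C(\epsilon(m)+1/h)M}$ times a polynomial in $M$, where $C$ is an absolute constant. By ETH and the sparsification lemma (Impagliazzo et al., 2001), there is a $\delta>0$ such that 3-SAT cannot be solved in time $O(2^{\delta M})$. Choosing $h$ large gives a contradiction. ∎

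## 5. Adding release dates

With release dates, two machines and unit weights already give a hard problem. We use blocks that can be scheduled in two ways, together with one job that collects their idle time. This general plan is familiar from problems with arbitrary processing times (compare Du et al., 1990). With equal processing times, the choice within a block comes from two jobs that are released slightly before the others but are due slightly later.

**Theorem 4.** *For every fixed $m\ge2$, problem $Pm|pmtn,r_j,p_j=p|\sum T_j$ is NP-hard.*

**Proof.** Let $a_1,\dots,a_N$ be an instance of Partition, with even sum $A$. Put
$$p=5A,\qquad H=2Np+2A,\qquad \kappa=\min(2,m-1).$$

**Construction.** Divide $[0,H]$ into $N$ consecutive intervals, the $i$-th of length $2p+2a_i$. In its own *local time*, the $i$-th interval is $[-a_i,\,2p+a_i]$. Block $i$ consists of $2m$ jobs, with the following dates in local time:

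- two *leading* jobs, released at $-a_i$ and due at $p+a_i$;
- $2m-2$ *trailing* jobs, released at $0$ and due at $p$.

One more job, job $0$, is released at absolute time $0$ and is due at
$$d_0=(2N+1)p-\kappa A\ \ge\ H+A.$$
We show that a partition exists if and only if some schedule has
$$\sum T_j\le mpN-\tfrac72A.\tag{11}$$

**From a partition to a schedule.** Consider a block with parameter $a$. Run both leading jobs during $[-a,0]$, and continue in one of two ways.

*First way.* Run $m$ trailing jobs during $[0,p]$, and start or resume the other $m$ jobs at time $p$. The tardiness of the block is $mp-4a$. A machine is free during $[2p-a,\,2p+a]$.

*Second way.* Machine $M_1$ runs one leading job during $[0,2a]$, the other during $[2a,\,p+a]$, and a trailing job during $[p+a,\,2p+a]$. Machine $M_2$ runs a trailing job during $[0,p]$, then completes the unfinished leading job at time $2p-3a$. Every other machine runs two trailing jobs during $[0,2p]$. The tardiness of the block is $mp-3a$. Machine $M_2$ is free during $[2p-3a,\,2p+a]$.

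Job $0$ uses the free interval, of length $2a$ or $4a$. If $m\ge3$, it also runs on $M_3$ during $[-a,0]$.

Use the first way for one side of the partition and the second way for the other. Then job $0$ receives $(2+\kappa)A<p$ units before time $H$, and completes at
$$H+p-(2+\kappa)A=d_0.$$
The total tardiness is $mpN-\frac72A$.

**A lower bound for one block.** Take any schedule, and let $D_j=\max(C_j,d_j)$. Consider a block with parameter $a$. Write its sorted deadlines, in local time, as
$$E_k=p+y_k\quad(k\le m),\qquad E_k=2p+y_k\quad(m<k\le2m),$$
breaking ties arbitrarily. Put
$$\alpha=y_1+\dots+y_m,\qquad\beta=y_{m+1},\qquad\gamma=y_{m+2}+\dots+y_{2m}.$$
The tardiness of the block is
$$\tau=mp-2a+\alpha+\beta+\gamma.$$

Let $\nu$ be the number of leading jobs among the first $m+1$ jobs. For $k\le m$ we have $y_k\ge0$, and $y_k\ge a$ if the $k$-th job is leading. Hence
$$\alpha\ge(\nu-1)^+a.\tag{12}$$

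Before local time $0$, a leading job receives at most $a$ units and a trailing job receives none. After local time $0$, a set of jobs receives at most the sum of its $m$ largest deadlines. Apply this to the first $m+1$ jobs, using $y_1\ge0$, and then to the whole block. We get
$$\alpha+\beta\ge-\nu a,\qquad\beta+\gamma\ge-2a.\tag{13}$$
Adding the three inequalities in (12) and (13) gives $2\alpha+2\beta+\gamma\ge-3a$, that is,
$$2\tau\ge2mp-7a+\gamma.\tag{14}$$
Equality requires $\nu\in\{1,2\}$ and equality in (12) and (13). In that case $\gamma=(2\nu-3)a$, so $\gamma=\pm a$.

**From a schedule to a partition.** Suppose that (11) holds, and index the quantities above by their block.

By (12) and (13), every block has $\tau_i\ge mp-4a_i$. Since $\gamma_i\ge(m-1)\beta_i$, we also have $\tau_i\ge mp-2a_i+m\beta_i$. Together with (11), these bounds give $m\beta_i\le A/2$ for each $i$. So, in absolute time, the $(m+1)$-st deadline of every block is at most $H+A\le D_0$.

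Let $n_i(t)$ be the number of jobs $j$ of block $i$ with $r_j\le t<D_j$. The number of jobs processed at time $t\ge0$ is at most
$$\mathbf 1_{\{t<D_0\}}+\sum_i\min\big(m-1,\,n_i(t)\big).$$
Indeed, for $t<D_0$ this expression either counts all available jobs or is at least $m$. For $t\ge D_0$ every $n_i(t)$ is at most $m-1$, so it counts all available jobs. Integrating over time gives
$$(2mN+1)p\ \le\ D_0+\sum_i\big(\kappa a_i+2(m-1)p+\gamma_i\big).$$
With $G=\sum_i\gamma_i$, this says that $D_0\ge d_0-G$. Hence $T_0\ge(-G)^+$. Summing (14) over the blocks, we obtain
$$2\sum T_j\ \ge\ 2mpN-7A+G+2(-G)^+\ =\ 2mpN-7A+|G|.$$
By (11), we must have $G=0$, and (14) must be an equality for every block. Thus $\gamma_i=\pm a_i$ for all $i$ and $\sum_i\gamma_i=0$. The signs define a partition. ∎

## 6. Consequences on the classification

The table gives the status of preemptive tardiness problems with $p_j=p$ on identical machines. Entries in bold are proved here. The first row is due to Baptiste et al. (2004), and the other entries in plain type follow from Kravchenko and Werner (2012, 2013).

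| Problem | $m=2$ | fixed $m\ge3$ | $m$ in the input |
|---|---|---|---|
| $\sum T_j$ | polynomial | polynomial | polynomial |
| $\sum w_jT_j$ | **polynomial** | **NP-hard, pseudo-polynomial** | **strongly NP-hard** |
| $r_j$, $\sum T_j$ | **NP-hard** | **NP-hard** | NP-hard |
| $r_j$, $\sum w_jT_j$ | **NP-hard** | **NP-hard** | NP-hard |

The split between polynomial and NP-hard entries is the same for uniform machines. Hardness carries over, Theorem 2 allows two different speeds, and Kravchenko and Werner (2012) solve $Q|pmtn,p_j=p|\sum T_j$ in polynomial time.

These results also delimit the approach of Prot et al. (2013). Without release dates, their linear program solves the problem once an optimal order of completion is given. Theorem 3 shows that finding this order is NP-hard on three machines, so due dates and weights cannot be left arbitrary in their result unless P = NP. Theorem 4 shows the same for due dates and release dates, already on two machines.

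## 7. Conclusion

We have determined for which numbers $m\ge2$ of identical machines the preemptive tardiness problems with equal processing times are polynomially solvable, assuming P ≠ NP. With weights and no release dates, the threshold lies between two and three machines. With release dates and no weights, it lies between one and two.

Several questions remain. The running time in Theorem 2 is a polynomial of high degree, and a practical algorithm would be of interest. When $m$ is part of the input, our reduction gives no constant gap, so it leaves room for a polynomial-time approximation scheme. Finally, we have not addressed the single-machine problem with both weights and release dates.
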